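\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\dce}{\underline{dCE}}
\newcommand{\tce}{TCE_{bpm}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\title{One Estimate Used Twice: A Short Proof That $TCE_{bpm}$\\ Is a Consistent Calibration Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration metric is consistent if it is bounded above and below by powers of the distance to perfect calibration. Dong, Jiang, Pan and Yu introduced the metric $\tce$, which integrates the gap between a fitted calibration curve and the diagonal against a fitted score density. Their main theorem says that $\tce$ is consistent when the model contains the true curve and both fits are Lipschitz in the data distribution. We prove this theorem from one chain of three inequalities, applied once to the true score distribution and once to the fitted one. The proof consists of two explicit couplings and invokes no earlier result. It gives linear bounds in both directions and needs no regularity of the fitted density. It also works under a local form of the Lipschitz hypothesis. We show separately that the beta calibration family satisfies the local form, although it cannot satisfy the unrestricted one.
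\end{abstract}

\section{Introduction}
Anyone who acts on a classifier's confidence needs it to match the frequency with which the classifier is right. Neural networks often fail this requirement \citep{guo}, so their miscalibration has to be measured. However, common metrics can be large for a nearly calibrated model, or zero for a miscalibrated one. \citet{blasiok} defined consistent calibration measures to exclude both failures.

\citet{dong} proposed the metric $\tce$. Their consistency theorem (their Theorem 3) is the result to which their continuity analysis leads, and it is the one we treat as their main theorem. Their proof has two separate halves. The upper bound passes through a continuity theorem for the metric, an auxiliary dataset and Hoeffding's inequality. The lower bound reuses that error analysis and constructs a recalibrated distribution.

It is natural to ask whether one argument can give both bounds. We show that it can. Let $\Delta$ be the largest gap between the fitted curve and the diagonal, and let $L$ be the Lipschitz constant of the fit. Then the metric and the distance to calibration both lie in $[\Delta/L,\Delta]$, by the same estimate.

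The contributions are the following:
\begin{itemize}
\item A short proof of the consistency theorem (Theorem \ref{main}, proved in Appendix \ref{pf-main}), with exponents $1$ and no additive error. The Lipschitz assumption on the fitted density is removed.
\item A lower bound that is valid when the fitted density differs from the true score distribution. The original proof identifies the two.
\item An account of when the hypotheses can be met (Section \ref{results}). The proof of Theorem \ref{main} does not depend on it.
\end{itemize}

\section{Background and Related Work}
Let $S\in[0,1]$ be the confidence of the predicted class, and let $H\in\{0,1\}$ indicate a correct prediction. A data distribution $D$ is a law of $(S,H)$. Its score distribution is $\mu_D$, and its true calibration curve is $r_D(s)=P(H=1\mid S=s)$, defined $\mu_D$-almost everywhere. Curves are Borel maps from $[0,1]$ to $[0,1]$, and $\id$ is the identity curve.

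For a score distribution $\nu$ and a curve $g$, let $\nu\otimes g$ be the law of
\begin{equation}\label{sim}
\bigl(S,\ I[U\le g(S)]\bigr),\qquad S\sim\nu\ \text{ and }\ U\sim\mathrm{Uniform}[0,1]\ \text{ independent}.
\end{equation}
This is the simulation scheme of \citet[Algorithm 3]{dong}. Every $D$ equals $\mu_D\otimes r_D$.

\subsection{Confidence Calibration}
\begin{definition}[Perfect calibration]
A data distribution is perfectly calibrated if it equals $\rho\otimes\id$ for some score distribution $\rho$.
\end{definition}
We write $\Delta(g)=\sup_{s\in[0,1]}|g(s)-s|$. This is an unbinned form of the maximum calibration error of \citet{naeini}.

\subsection{Estimates of Calibration Error}
The true calibration error is $TCE(D)=\int|r_D(s)-s|\,d\mu_D(s)$. Estimating it by fitting a curve to the evaluation data is the fit-on-test approach of \citet{kangsepp}. $TCE$ is at least the distance to calibration, but it is not consistent \citep[Section 4.3]{blasiok}. It becomes consistent when $r_D$ is Lipschitz in the score; see \citet[Appendix B.2]{futami}. The hypothesis studied here is different: the fit is Lipschitz in the data distribution.

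\subsection{Sources of the Ideas Used}
Applying the Lipschitz hypothesis to $D$ and a calibrated distribution is the idea behind the upper bound of \citet{dong}. Comparing $\nu\otimes g$ with $\nu\otimes\id$, that is, keeping the scores and redrawing the labels, comes from outcome indistinguishability \citep{dwork}. It is developed by \citet{gopalanhu}, and \citet{gstt} use it to simplify the theory of smooth calibration. Probing an estimator with a small point mass is standard in robust statistics \citep{hampel}. Theorem \ref{beta} uses a Lipschitz test function in the manner of \citet{kakade} and \citet{blasiok}.

The step added here is to apply the upper-bound argument also to data simulated from the two fits. There it yields the lower bound.

\section{Method}
This section answers three questions: 1) What does the fit return? 2) Which metric is built from it? 3) Why is that metric consistent? Sections \ref{curve} and \ref{metric} recall the construction of \citet{dong}, and Section \ref{guarantee} states the theorem.

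\subsection{Estimating the Calibration Curve}\label{curve}
Fix a set $\cG$ of curves. As in the analysis of \citet[Appendix A.2]{dong}, the curve fitted to a distribution $D$ is
\begin{equation}\label{fit}
g_D\in\operatorname*{argmin}_{g\in\cG}\int e^{(g(s)-r_D(s))^2}\,d\mu_D(s),
\end{equation}
with any fixed rule for ties. They write the hit rate $r_D(s)$ as $N_s^{pos}/N_s$.

We say that $\cG$ \emph{includes the true curve of} $D$ if some $g\in\cG$ equals $r_D$ $\mu_D$-almost everywhere. The integrand in Eq.~\ref{fit} is at least $1$, with equality exactly where $g=r_D$. So in this case the minimum is $1$, and
\begin{equation}\label{exact}
g_D=r_D\quad\text{$\mu_D$-almost everywhere, in particular at every atom of $\mu_D$.}
\end{equation}
This is the only property of the objective that we use.

\subsection{Estimating TCE}\label{metric}
Let $\xi_D$ be the beta distribution with the mean and variance of $\mu_D$. The metric is
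\begin{equation}
\tce(D)=\int|g_D(s)-s|\,d\xi_D(s).
\end{equation}
Our proof uses only that $\xi_D$ is a probability measure on $[0,1]$, so any other estimate of the score distribution may replace it.

\subsection{Theoretical Guarantee}\label{guarantee}
\subsubsection*{Continuity}
\begin{definition}[Wasserstein distance]
With the infimum over all couplings of $D_1$ and $D_2$,
\begin{equation}
W(D_1,D_2)=\inf E\bigl[\,|S_1-S_2|+|H_1-H_2|\,\bigr].
\end{equation}
\end{definition}
\citet{dong} also use a version in which each label $H_i$ is replaced by the hit rate $r_{D_i}(S_i)$. All statements and proofs below hold for either version.

The fit is \emph{$L$-Lipschitz on a pair} $(D_1,D_2)$ if
\begin{equation}\label{lip}
|g_{D_1}(s)-g_{D_2}(s)|\le L\cdot W(D_1,D_2)\qquad\text{for all }s\in[0,1].
\end{equation}

\subsubsection*{Consistency}
\begin{definition}[Distance to calibration]
$\dce(D)=\inf_\rho W(D,\rho\otimes\id)$.
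\end{definition}

\begin{definition}[Consistent calibration measure]
A metric $M$ is consistent on a class of distributions if there are $q,t,L_1,L_2>0$ such that $L_2\,\dce(D)^t\le M(D)\le L_1\,\dce(D)^q$ for every $D$ in the class.
\end{definition}

In Theorem \ref{main}, $\cU$ is any set of score distributions that is open in total variation. To obtain the original theorem, take $\cU$ to be the set of all score distributions.

\begin{theorem}\label{main}
Let $L>0$, and let $D$ be a data distribution with $\mu_D,\xi_D\in\cU$. Suppose that:
\begin{itemize}
\item[\rm(C1)] $\cG$ includes the true curve of $D$ and of every perfectly calibrated distribution;
\item[\rm(C2)] the fit is $L$-Lipschitz on each pair $(\nu\otimes g,\ \rho\otimes\id)$ with $g\in\cG$, $\nu\in\cU$ and $\rho$ arbitrary.
\end{itemize}
Then
\[
\frac1L\,\dce(D)\ \le\ \tce(D)\ \le\ L\cdot\dce(D).
\]
Hence $\tce$ is consistent on the class of all such $D$, with $q=t=1$.
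\end{theorem}

The proof is in Appendix \ref{pf-main}. Theorem \ref{main} contains Theorem 3 of \citet{dong}. Their first condition is (C1): their Appendix A.4 applies it both to $D$ and to every calibrated distribution. Their second condition, as written out in their Appendix A.3, is Eq.~\ref{lip} for all pairs, together with the analogous bound for the density of $\xi_D$. It therefore implies (C2) for every $\cU$.

Their Corollary 1 also follows. It concerns the \emph{beta family} of \citet{kull}:
\begin{equation}\label{family}
g(s;\alpha,\beta,c)=\frac{1}{1+s^{-\alpha}(1-s)^{\beta}e^{c}},\qquad \alpha,\beta\ge0,\quad c\in\mathbb R,
\end{equation}
extended to $s=0$ and $s=1$ by continuity.

\begin{corollary}\label{cor}
Let $\cG$ be the beta family, and assume {\rm(C2)} and $\mu_D,\xi_D\in\cU$. Suppose that $S$ given $H=h$ is $\mathrm{Beta}(\alpha_h,\beta_h)$, with the monotonicity constraints $\alpha_0\le\alpha_1$ and $\beta_0\ge\beta_1$ of \citet{dong}. Then the bounds of Theorem \ref{main} hold for $D$.
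\end{corollary}

The proof is in Appendix \ref{pf-cor}.

\subsubsection*{Finite Samples}
Sampling and binning errors can be added after the theorem is proved. Suppose that a curve $\hat g$ is uniformly within $\eta$ of $g_D$, and let $\hat\xi\in\cU$. Theorem \ref{main} with $\hat\xi$ in place of $\xi_D$, and the triangle inequality, give
\[
\frac1L\,\dce(D)-\eta\ \le\ \int|\hat g(s)-s|\,d\hat\xi(s)\ \le\ L\cdot\dce(D)+\eta .
\]
If $\hat g$ is fitted to an empirical distribution $\hat D$ and Eq.~\ref{lip} holds for $(\hat D,D)$, one can take $\eta=L\cdot W(\hat D,D)$.

\section{Results}\label{results}
We examine Theorem \ref{main} from three sides: 1) the strength of the unrestricted Lipschitz hypothesis; 2) the validity of the local hypothesis for the beta family; 3) the differences from the original proof.

\subsection{Results for the Unrestricted Hypothesis}
The set $\cU$ is included in Theorem \ref{main} because the original hypothesis, imposed on all distributions, is very restrictive.

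\begin{proposition}\label{rigid}
If {\rm(C1)} and {\rm(C2)} hold with $\cU$ the set of all score distributions, then $\cG$ contains no continuous curve other than $\id$.
\end{proposition}

The proof is in Appendix \ref{pf-rigid}. In particular, the fit over the beta family does not satisfy Eq.~\ref{lip} for all pairs.

\subsection{Results for the Beta Family}
The local hypothesis does hold for the beta family, provided the scores are sufficiently spread out. For $v\in\mathbb R^3$, define
\[
w_v(s)=s^2(1-s)^2\bigl(v_1\ln s-v_2\ln(1-s)-v_3\bigr),\qquad
\lambda(\nu)=\min_{\|v\|_\infty=1}\int w_v^2\,d\nu,
\]
with $w_v(0)=w_v(1)=0$.

\begin{theorem}\label{beta}
Let $\cG$ be the beta family, with ties in Eq.~\ref{fit} resolved in favor of $\id$. For every $\lambda_0>0$, the set $\cU=\{\nu:\lambda(\nu)>\lambda_0\}$ is open in total variation, and {\rm(C2)} holds with $L=2e/\lambda_0$. Moreover, $\lambda(\nu)>0$ whenever $\nu$ has a density.
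\end{theorem}

The proof is in Appendix \ref{pf-beta}. No bound on $\alpha$, $\beta$ or $c$ is required.

\subsection{Comparison with the Original Proof}
The proof in Appendix \ref{pf-main} dispenses with the continuity theorems of \citet{dong}, the auxiliary dataset, the concentration bound and the recalibrated distribution. It has no separate argument for the lower bound.

It also closes a gap. The original lower bound rewrites an integral against $\xi_D$ as an expectation under $D$, and concludes that $\tce(D)\ge\dce(D)$ up to a vanishing error. This step treats $\xi_D$ as equal to $\mu_D$. When they are equal, the middle inequality of Eq.~\ref{chain} below gives the same constant $1$.

When they differ, an exact fit does not give that constant. Take
\[
g(s)=\frac{s}{1+s},\qquad \cG=\{g,\id\},\qquad D=\bigl(\tfrac14\delta_0+\tfrac34\delta_{2/3}\bigr)\otimes g,
\]
where $\delta_s$ is the point mass at $s$. Then $g_D=g$. The scores have mean $1/2$ and variance $1/12$, so $\xi_D$ is uniform and $\tce(D)=\ln2-\frac12<\frac15$. The function $s-h$ is $1$-Lipschitz and has mean zero under every calibrated distribution, so $\dce(D)\ge E_D[S-H]=\frac15$.

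\section{Conclusion and Discussion}
An exact and Lipschitz fit makes the gap between a curve and the diagonal comparable to its maximum, whichever admissible score distribution is used to average it. Using this fact for the true and the fitted score distributions proves the consistency theorem.

\subsubsection*{Potential Impact, Limitations and Future Work}
The argument applies to any fit satisfying Eq.~\ref{exact} and (C2), with any estimate of the score distribution in $\cU$. Like the original theorem, it needs a correctly specified model. Like the original proof, it analyzes the objective in Eq.~\ref{fit}; the binned implementation is covered only up to the error $\eta$. The separate sample-size claim of \citet[Theorem 4]{dong} is neither used nor examined here. A natural next step is to bound $\eta$ for the beta family in terms of the sample size, the bins and $\lambda(\mu_D)$.

\begin{thebibliography}{12}
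\bibitem[B{\l}asiok et~al.(2023)]{blasiok}
B{\l}asiok, J.; Gopalan, P.; Hu, L.; and Nakkiran, P. 2023. A unifying theory of distance from calibration. In \emph{STOC}, 1727--1740. arXiv:2211.16886.

\bibitem[Dong et~al.(2025)]{dong}
Dong, J.; Jiang, Z.; Pan, D.; and Yu, H. 2025. Combining priors with experience: Confidence calibration based on binomial process modeling. In \emph{AAAI}, volume 39. Extended version: arXiv:2412.10658.

\bibitem[Dwork et~al.(2021)]{dwork}
Dwork, C.; Kim, M.~P.; Reingold, O.; Rothblum, G.~N.; and Yona, G. 2021. Outcome indistinguishability. In \emph{STOC}.

\bibitem[Futami and Nitanda(2025)]{futami}
Futami, F.; and Nitanda, A. 2025. Uniform convergence of the smooth calibration error and its relationship with functional gradient. arXiv:2505.19396.

\bibitem[Gopalan and Hu(2025)]{gopalanhu}
Gopalan, P.; and Hu, L. 2025. Calibration through the lens of indistinguishability. arXiv:2509.02279.

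\bibitem[Gopalan et~al.(2026)]{gstt}
Gopalan, P.; Stavropoulos, K.; Talwar, K.; and Tankala, P. 2026. The importance of being smoothly calibrated. arXiv:2603.16015.

\bibitem[Guo et~al.(2017)]{guo}
Guo, C.; Pleiss, G.; Sun, Y.; and Weinberger, K.~Q. 2017. On calibration of modern neural networks. In \emph{ICML}, 1321--1330.

\bibitem[Hampel(1974)]{hampel}
Hampel, F.~R. 1974. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69: 383--393.

\bibitem[Kakade and Foster(2008)]{kakade}
Kakade, S.~M.; and Foster, D.~P. 2008. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74: 115--130.

\bibitem[K{\"a}ngsepp et~al.(2025)]{kangsepp}
K{\"a}ngsepp, M.; Valk, K.; and Kull, M. 2025. On the usefulness of the fit-on-test view on evaluating calibration of classifiers. \emph{Machine Learning}.

\bibitem[Kull et~al.(2017)]{kull}
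Kull, M.; Silva~Filho, T.; and Flach, P. 2017. Beta calibration: a well-founded and easily implemented improvement on logistic calibration for binary classifiers. In \emph{AISTATS}, 623--631.

\bibitem[Naeini et~al.(2015)]{naeini}
Naeini, M.~P.; Cooper, G.; and Hauskrecht, M. 2015. Obtaining well calibrated probabilities using Bayesian binning. In \emph{AAAI}, volume 29.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Theory Proof}

\subsection{The Proof of Theorem \ref{main}}\label{pf-main}
\begin{proof}
We show that, for all $g\in\cG$ and $\nu\in\cU$,
\begin{equation}\label{chain}
\frac{\Delta(g)}{L}\ \le\ \dce(\nu\otimes g)\ \le\ \int|g(s)-s|\,d\nu(s)\ \le\ \Delta(g).
\end{equation}
The last inequality is immediate. For the middle one, couple $\nu\otimes g$ with $\nu\otimes\id$ by using the same $S$ and $U$ in Eq.~\ref{sim}. This coupling costs $\int|g(s)-s|\,d\nu(s)$.

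For the first inequality, fix $s\in[0,1]$ and a score distribution $\rho$. Put
\[
\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\delta_s,\qquad
\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\delta_s,
\]
with $\varepsilon>0$ small enough that $\nu_\varepsilon\in\cU$. Both have an atom at $s$. By (C1) and Eq.~\ref{exact}, the curves fitted to $\nu_\varepsilon\otimes g$ and $\rho_\varepsilon\otimes\id$ take the values $g(s)$ and $s$ there. So (C2) gives
\[
|g(s)-s|\ \le\ L\cdot W(\nu_\varepsilon\otimes g,\ \rho_\varepsilon\otimes\id)\ \le\ L\bigl(W(\nu\otimes g,\ \rho\otimes\id)+\varepsilon\bigr).
\]
For the second step, follow any coupling of $\nu\otimes g$ and $\rho\otimes\id$ with probability $1-\varepsilon$. Otherwise set both scores to $s$ and draw their labels, at cost at most $1$. Now let $\varepsilon\to0$, take the infimum over $\rho$, and take the supremum over $s$. This proves Eq.~\ref{chain}.

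Finally, take $g=g_D$, so that $D=\mu_D\otimes g$ by (C1) and Eq.~\ref{exact}. With $\nu=\mu_D$, the second term of Eq.~\ref{chain} is $\dce(D)$. With $\nu=\xi_D$, the third term is $\tce(D)$. Both numbers lie in $[\Delta(g)/L,\ \Delta(g)]$, so each is at most $L$ times the other.
\end{proof}

\subsection{The Proof of Corollary \ref{cor}}\label{pf-cor}
\begin{proof}
By Bayes' rule, $(1-r_D(s))/r_D(s)$ is a positive constant times $s^{\alpha_0-\alpha_1}(1-s)^{\beta_0-\beta_1}$. So $r_D$ has the form of Eq.~\ref{family}. So does $\id=g(\,\cdot\,;1,1,0)$. Thus (C1) holds and Theorem \ref{main} applies.
\end{proof}

\subsection{The Proof of Proposition \ref{rigid}}\label{pf-rigid}
\begin{proof}
A continuous $g\in\cG$ maps $[0,1]$ to itself, so it has a fixed point $s_0$. Eq.~\ref{chain} with $\nu=\delta_{s_0}$ gives $\Delta(g)\le L\,|g(s_0)-s_0|=0$.
\end{proof}

\subsection{The Proof of Theorem \ref{beta}}\label{pf-beta}
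\begin{proof}
Let $g=g(\,\cdot\,;\alpha,\beta,c)$. Write $(\alpha-1,\beta-1,c)=\tau v$ with $\tau\ge0$ and $\|v\|_\infty=1$, and put $m=\min(\tau,1)$. For $0<s<1$, set
\[
x=s(1-s),\qquad \ell=1-\ln x,\qquad u=v_1\ln s-v_2\ln(1-s)-v_3 .
\]
Then $w_v=x^2u$, $|u|\le\ell$ and $|u'|\le1/x$. Also $x(1+\ell)\le1$, because $x(2-\ln x)$ increases on $(0,\frac14]$ and is below $1$ at $\frac14$. Eq.~\ref{family} rearranges to
\[
g(s)-s=\frac{x\,(e^{\tau u}-1)}{1-s+se^{\tau u}} .
\]
The denominator lies between $1$ and $e^{\tau u}$. Hence $u\cdot(g(s)-s)\ge0$ and
\begin{equation}\label{two}
x\bigl(1-e^{-\tau|u|}\bigr)\le|g(s)-s|\le x\bigl(e^{\tau|u|}-1\bigr).
\end{equation}

If $\tau\le1$, convexity bounds the right side of Eq.~\ref{two} by $x\tau e^{\ell}=e\tau$. Since $g$ is continuous and $\Delta(g)\le1$, it follows that $\Delta(g)\le em$ for every $\tau$.

For the left side, use $\tau\ge m$ and $1-e^{-y}\ge y/(1+y)$ with $y=m|u|\le\ell$. This gives
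\[
|g(s)-s|\ge \frac{xm|u|}{1+\ell}\ge m|w_v(s)|,\qquad\text{so}\qquad w_v(s)\,(g(s)-s)\ge m\,w_v(s)^2 .
\]

Now let $F(s,h)=w_v(s)(h-s)$ on $[0,1]^2$. We have $|w_v|\le x$ and $|w_v'|\le2x\ell+x$, so both partial derivatives of $F$ are bounded by $2x(1+\ell)\le2$ in absolute value. The mean of $F$ is at least $m\lambda(\nu)$ under $\nu\otimes g$, and it is $0$ under $\rho\otimes\id$. These means do not change if labels are replaced by hit rates, because $F$ is affine in $h$. Comparing them through any coupling gives $m\lambda(\nu)\le2W(\nu\otimes g,\rho\otimes\id)$. Therefore
\begin{equation}\label{betabound}
\lambda(\nu)\,\Delta(g)\le 2e\cdot W(\nu\otimes g,\ \rho\otimes\id).
\end{equation}

Let $D_1=\nu\otimes g$ with $\lambda(\nu)>\lambda_0$, and let $D_2=\rho\otimes\id$. By Eq.~\ref{exact}, $D_1=\nu\otimes g_{D_1}$. By the rule for ties, $g_{D_2}=\id$. Applying Eq.~\ref{betabound} to $g_{D_1}$ gives (C2) with $L=2e/\lambda_0$.

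Since $|w_v|\le\frac14$ whenever $\|v\|_\infty=1$, the function $\lambda$ is continuous in total variation, so $\cU$ is open. Each such $w_v$ is analytic on $(0,1)$ and not identically zero, so it is nonzero almost everywhere. If $\nu$ has a density, $\int w_v^2\,d\nu$ is thus a positive continuous function of $v$ on a compact set. Hence $\lambda(\nu)>0$.
\end{proof}

\end{document}
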